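# Near-optimal Reductions from Adversarial to Fixed Rewards for Arbitrary Classes of MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the standard models of reinforcement learning, letting an adversary change the reward between episodes costs little. In this paper, we ask whether this is a general law. We consider episodic Markov decision processes with horizon $H$, at most $A$ actions per state, full-information reward feedback, and a transition kernel from an *arbitrary* known class. Let $N(\epsilon)$ be the number of episodes needed to find an $\epsilon$-optimal policy for one known reward.

We propose a black-box reduction, GRAFT, which reaches average regret $\epsilon$ against oblivious adversaries in $\tilde O(H^4\epsilon^{-2}\log A)\cdot N(\epsilon_0)$ episodes, where $\epsilon_0=\Theta(\epsilon^3/(H^3\log A))$. The overhead depends on neither the number of states nor the size of the class. We also prove that the product $N/\epsilon^2$ is necessary.

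Against adaptive adversaries the equivalence fails. There are classes with oblivious regret $O(\sqrt{H^3K\log A})$ over $K$ episodes whose adaptive regret is linear for all $K<A^{H-3}$. An overhead of $A^H$ times a polynomial always suffices, so this gap is nearly the largest possible.

## 1 INTRODUCTION

In reinforcement learning (RL), an agent often pursues changing goals in a world whose dynamics stay the same. The adversarial Markov decision process (MDP) of Even-Dar et al. (2009) models this situation: the transition kernel is fixed, and an adversary chooses the rewards. For many specific classes of kernels, the adversary turns out to be nearly harmless. Regret of order $\sqrt K$ over $K$ episodes is attainable in tabular MDPs (Rosenberg and Mansour, 2019), linear mixture MDPs (Cai et al., 2020) and linear MDPs with linear rewards (Sherman et al., 2024).

However, each of these results uses the structure of its class. Liu et al. (2025), who trace the question to Foster et al. (2022), ask for the complexity of learning with fixed transitions and adversarial rewards in general. For a finite class $\mathcal P$ of kernels and full-information feedback, they bound the regret in terms of the stochastic decision-estimation coefficient and $\log|\mathcal P|$. This leaves the comparison with fixed rewards open, because an easy class can be very large. For instance, the log-covering number of linear MDPs grows with the number of states, while their sample complexity does not.

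In this paper, we address the following question for full-information feedback and unrestricted bounded rewards:

*If a class of kernels can be learned for every fixed reward, can it be learned under adversarial rewards, and at what price?*

The answer depends on whether the adversary reacts to the learner.

- **Oblivious adversaries have a polynomial price.** Our reduction, the **G**umbel **R**eduction from **A**dversarial to **F**ixed-reward **T**raining (GRAFT), converts any fixed-reward learner into a no-regret learner. It makes $\tilde O(H^3\log A/\epsilon)$ calls to that learner and assumes nothing about the class.
- **The price multiplies the cost of learning the dynamics.** Our upper bound contains the product $N/\epsilon^2$, and we show that this product is necessary. In particular, regret $\tilde O(\sqrt K)$ for every fixed reward can coexist with oblivious regret $\Omega(K^{3/4})$.
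- **Adaptive adversaries have an exponential price.** Up to polynomial factors, the worst-case price lies between $A^{H-3}$ and $A^H$.

To our knowledge, these are the first comparison of the two problems that holds for all classes with no complexity term for the class, and the first exponential separation between oblivious and adaptive rewards in full-information MDPs.

**Notation.** We write $[n]=\{1,\dots,n\}$, and $[x]_{[a,b]}$ for the projection of $x$ onto $[a,b]$. Addition modulo 2 is $\oplus$. Logarithms are natural unless a base is shown, and inequalities between functions are pointwise. The Hessian of $\Phi$ at $f$ is the bilinear form $\nabla^2\Phi(f)[\cdot,\cdot]$. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides logarithmic factors.

## 2 RELATED WORK

**RL with adversarial rewards.** For tabular MDPs with unknown transitions, Neu et al. (2012) and Rosenberg and Mansour (2019) obtained $\sqrt K$ regret. Li and Tsuchiya (2026) and Zhang (2026) recently matched the fixed-reward lower bound up to logarithmic factors, even with bandit feedback. The closest work to ours is Liu et al. (2025). Besides the bound discussed above, they give model-free bounds under a bilinear structure with a finite value class. Where such results apply, their rates can be much better than those of our reduction. Our upper bounds need no structure and no bound on the size of a model or value class.

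**Perturbation methods.** GRAFT builds on follow-the-perturbed-leader (Kalai and Vempala, 2005) and its analysis through a smoothed potential (Abernethy et al., 2014). Applications to MDPs, such as Neu et al. (2012) and Dai et al. (2022), plan in a known or estimated tabular model and depend on the number of states. We obtain a dimension-free analysis from three known ideas: the link between Gumbel noise and the soft Bellman equation (Rust, 1987), the law of total variance for returns (Azar et al., 2013), and multiplicative stability of Hessians (Bach, 2010). To reduce the number of calls, we use recent rewards as a hint, as in optimistic online learning (Rakhlin and Sridharan, 2013). We apply the hint on a random dyadic interval, a device from selective prediction (Drucker, 2013; Qiao and Valiant, 2019).

**Oblivious and adaptive adversaries.** For prediction with expert advice, the two adversaries are essentially equivalent (Cesa-Bianchi and Lugosi, 2006, Chapter 4). They differ sharply when switching experts is costly (Geulen et al., 2010; Altschuler and Talwar, 2018). Our protocol has no switching cost. The separation comes from showing that unknown dynamics can impose a cost on the first use of each expert while keeping every expert's value easy to estimate.

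## 3 PRELIMINARIES

**Episodic MDPs.** The state space consists of disjoint finite layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$ of arbitrary size. Each state has between 1 and $A$ actions, where $A\ge2$. A kernel $P$ maps each state-action pair in a layer $h<H$ to a distribution on $\mathcal S_{h+1}$. For a function $\varphi$ on states, $[P\varphi](s,a)$ is its expectation at the next state, and is $0$ in layer $H$.

A *reward* is a function from state-action pairs to $[0,1]$. A *policy* maps the history of the current episode to a distribution over actions. It is *Markov* if it uses only the current state. For any real function $f$ on state-action pairs, define
$$V^\pi(f)=\mathbb E^{\pi}\Big[\sum_{h=1}^H f(s_h,a_h)\Big],\qquad V^*(f)=\max_\pi V^\pi(f).$$
The maximum is attained by a deterministic Markov policy.

A trajectory $\tau$ has probability $\mu^\pi(\tau)=P(\tau)\pi(\tau)$, where $P(\tau)$ is the product of its transition probabilities and $\pi(\tau)\in[0,1]$ is the product of its action probabilities. The uniform policy has $\pi(\tau)\ge A^{-H}$, so
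$$\sum_\tau P(\tau)\le A^H.\tag{1}$$

**Adversarial rewards.** The learner knows a class $\mathcal P$ that contains $P$. In episode $k$ it chooses a policy $\pi^k$, observes a trajectory, and then observes the whole reward $r^k$. Its regret is
$$\mathrm{Regret}(K)=V^*\Big(\sum_{k=1}^K r^k\Big)-\sum_{k=1}^K V^{\pi^k}(r^k).$$
An *oblivious* adversary fixes all rewards in advance. An *adaptive* adversary may choose $r^k$ based on everything that happened before episode $k$. Both may know $P$.

**Definition 3.1.** Fix $\mathcal P$ and $\epsilon\in(0,1]$.

- $N(\epsilon)$ is the least $n\ge1$ for which some learner, given any reward $r$, runs $n$ episodes and outputs $\hat\pi$ with $\mathbb E[V^*(r)-V^{\hat\pi}(r)]\le\epsilon$ for every $P\in\mathcal P$.
- $K_{\rm obl}(\epsilon)$ is the least $K\ge 1$ for which some learner has $\mathbb E[\mathrm{Regret}(K)]\le\epsilon K$ for every $P\in\mathcal P$ and every oblivious adversary.
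- $K_{\rm ada}(\epsilon)$ is defined in the same way for adaptive adversaries.

We can run an online learner on a constant sequence and output one of its policies uniformly at random. Hence
$$N(\epsilon)\le K_{\rm obl}(\epsilon)\le K_{\rm ada}(\epsilon).\tag{2}$$

## 4 THE PROPOSED ALGORITHM

Fix $\epsilon\in(0,1]$ and set
$$R=\frac{9H\log A}{\epsilon},\qquad \epsilon_0=\frac{\epsilon^3}{432H^3\log A},\qquad n=N(\epsilon_0).$$
Let $\mathsf{Base}$ be a fixed-reward learner with accuracy $\epsilon_0$ that uses $n$ episodes. We access it only through the following subroutine.

> **Subroutine** $\mathsf{Leader}(f)$, for $0\le f\le R$.
> 1. Draw an independent standard Gumbel variable $Z(s,a)$, with distribution function $\exp(-e^{-x})$, for every pair $(s,a)$. Let $\bar Z=[Z]_{[-R,R]}$.
> 2. Run $\mathsf{Base}$ for $n$ episodes on the reward $(f+\bar Z+R)/(3R)$, and return its policy.

GRAFT groups the episodes into *slots* of $n$ episodes, and the slots into $B$ *blocks* of $L$ slots. Its parameters are
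$$D=\Big\lceil\log_2\frac{12H}{\epsilon}\Big\rceil,\qquad L=2^D,\qquad \eta=\frac1{6H^2D^2L},\qquad B=\Big\lceil\frac{8H\log A}{\eta L\epsilon}\Big\rceil .$$
Let $u_t$ be the average of the rewards in slot $t$, and let $u_I=\sum_{t\in I}u_t$. The dyadic intervals of depth $d$ split a block into $2^d$ equal consecutive parts.

> **Algorithm 1: GRAFT.** In each block:
> 1. Let $f$ be $\eta$ times the sum of $u_t$ over all slots of earlier blocks.
> 2. Draw $d$ uniformly from $\{0,\dots,D-1\}$. Draw a uniform dyadic interval $I$ of depth $d$, with first half $I^-$ and second half $I^+$.
> 3. Use the first slot of the block to compute $\pi\leftarrow\mathsf{Leader}(f)$.
> 4. Use the first slot of $I^+$ to compute $\pi'\leftarrow\mathsf{Leader}(f+w_I)$, where $w_I=2\eta D\,2^d(1+1/D)^d\,u_{I^-}$.
> 5. Play $\pi'$ in the remaining slots of $I^+$, and $\pi$ in all other remaining slots.

**Leader phase (Line 3).** The policy $\pi$ is an approximate perturbed leader. The perturbation stabilizes its expected value on future rewards, although $\mathsf{Base}$ itself need not be stable.

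**Correction phase (Lines 2 and 4).** The policy $\pi$ becomes stale during the block, which is costly when the rewards have a persistent trend. GRAFT therefore bets once that the trend in $I^-$ continues in $I^+$. The bet is scaled by the inverse probability of choosing $I$, so that its expected gain pays for the staleness.

Since $u_{I^-}\le L2^{-d-1}$, we have
$$0\le w_I\le e\eta DL\le\frac1{2H^2D}.\tag{3}$$
Also $f\le\eta L(B-1)\le 8H\log A/\epsilon$. Thus every input to $\mathsf{Leader}$ lies in $[0,R]$.

### 4.1 Computational complexity

GRAFT makes $2B=\tilde O(H^3\log A/\epsilon)$ calls to $\mathsf{Base}$ and never estimates a model. Suppose that $\mathsf{Base}$ reads its reward through pointwise queries. Then $Z(s,a)$ can be drawn and stored at the first query to $(s,a)$, and each query takes $O(K)$ evaluations of past rewards. The reduction therefore preserves polynomial running time.

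## 5 MAIN RESULTS

We begin with oblivious adversaries.

**Theorem 5.1.** For every class $\mathcal P$ and every $\epsilon\in(0,1]$, GRAFT has expected regret at most $\epsilon K$ over its $K=BLn$ episodes against any oblivious adversary. Consequently,
$$K_{\rm obl}(\epsilon)=O\Big(\frac{H^4\log A\,\log^2(2H/\epsilon)}{\epsilon^2}\Big)\cdot N\Big(\frac{\epsilon^3}{432H^3\log A}\Big).$$

**Remark 5.2.** By (2) and Theorem 5.1, a class is polynomially learnable under oblivious rewards if and only if it is polynomially learnable under known fixed rewards.

One might hope to pay for the dynamics only once, which would give roughly $N/\epsilon+1/\epsilon^2$ episodes. The next theorem rules this out.

**Theorem 5.3.** For all integers $n,J\ge1$, there is a class with $H=3$ and $A\le64J^3n$ that has the following properties.

1. $N(\epsilon)=O(n\log(A/\epsilon))$ for every $\epsilon\in(0,1]$.
2. For $K=J^2n$, every learner has expected regret at least $\sqrt{nK}/8$ for some kernel and some oblivious adversary. Moreover, $K_{\rm obl}(1/(17J))>J^2n$.

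**Remark 5.4.** For these classes and $\epsilon=1/(17J)$, Theorems 5.1 and 5.3 both give $n/\epsilon^2$ up to logarithmic factors. Now take $n=J^2=\sqrt K$. Learning to accuracy $1/K$ and then committing has regret $O(\sqrt K\log K)$ for every fixed reward, whereas the oblivious regret is at least $K^{3/4}/8$.

We turn to adaptive adversaries.

**Theorem 5.5.** For all $A\ge2$ and $H\ge4$, there are classes $\mathcal P_1$ and $\mathcal P_2$, each with the following properties.

1. For every $K$, some learner has expected regret at most $3\sqrt{H^3K\log A}$ against all oblivious adversaries. Hence $N(\epsilon)\le K_{\rm obl}(\epsilon)\le\lceil 9H^3\log A/\epsilon^2\rceil$.
2. For every $K<A^{H-3}$, every learner has expected regret at least $K/4$ for some kernel and some adaptive adversary. Hence $K_{\rm ada}(\epsilon)\ge A^{H-3}$ for all $\epsilon<1/4$.

The class $\mathcal P_1$ has $O(A^{2H})$ states, and its learner remembers one previous state. The class $\mathcal P_2$ has a much larger state space, and its learner plays only Markov policies.

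**Theorem 5.6.** For every class $\mathcal P$ and every $\epsilon\in(0,1]$,
$$K_{\rm ada}(\epsilon)=O\Big(\frac{A^HH^6\log A}{\epsilon^5}\Big)\cdot N\Big(\frac{\epsilon^3}{432H^3\log A}\Big).$$

**Remark 5.7.** With two actions, the worst-case price of adaptivity is thus $2^H$ up to polynomial factors. The adversary in Theorem 5.5 uses only the learner's past actions, and the lower bound holds even if $r^k$ is announced before episode $k$.

All four theorems also hold if learners must draw a Markov policy in each episode, using $\mathcal P_2$ in Theorem 5.5. Indeed, the reductions play only policies that $\mathsf{Base}$ plays or returns, and the lower bounds apply to all learners.

## 6 PROOF OVERVIEW

In this section we state the lemmas behind the upper bounds and describe the hard classes. The appendices contain the full proofs. Fix the true kernel and define, with unclipped Gumbel noise,
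$$\Phi(f)=\mathbb E\,V^*(f+Z).$$

**Step 1: Bounding the potential.**

**Lemma 6.1.** The function $\Phi$ is convex and twice continuously differentiable. For every real function $f$, the following hold.

(a) $V^*(f)\le\Phi(f)$, and $\Phi(0)\le4H\log A$.

(b) Every reward $u$ satisfies $0\le\langle\nabla\Phi(f),u\rangle\le H$ and $\nabla^2\Phi(f)[u,u]\le H^2/4$.

(c) If $0\le w\le\theta$, then $e^{-H^2\theta}\nabla^2\Phi(f)\preceq\nabla^2\Phi(f+w)\preceq e^{H^2\theta}\nabla^2\Phi(f)$.

**Step 2: Relating the base learner to the gradient.** Smoothness forces any approximate leader to behave like the gradient on average.

**Lemma 6.2.** If $0\le f\le R$ and $\hat\pi=\mathsf{Leader}(f)$, then every fixed reward $u$ satisfies
$$\mathbb E\,V^{\hat\pi}(u)\ge\langle\nabla\Phi(f),u\rangle-\epsilon/4 .$$

**Step 3: Paying for staleness.** The gains of the possible corrections telescope over the dyadic scales.

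**Lemma 6.3.** Fix $f$ and the slot rewards of a block, and let $U$ be their sum. With $I$ and $w_I$ as in Algorithm 1,
$$\langle\nabla\Phi(f),U\rangle+\mathbb E_I\big\langle\nabla\Phi(f+w_I)-\nabla\Phi(f),\,u_{I^+}\big\rangle\ \ge\ \frac{\Phi(f+\eta U)-\Phi(f)}{\eta}-1 .$$

Summing over the blocks gives Theorem 5.1.

**Step 4: Handling adaptivity.** An adaptive adversary can exploit the particular policy that $\mathsf{Leader}$ returned. We prevent this by mixing enough independent copies.

**Lemma 6.4.** Let $\pi_1,\dots,\pi_m$ be i.i.d. random policies. Then
$$\mathbb E\Big\|\frac1m\sum_{i=1}^m\mu^{\pi_i}-\mathbb E\mu^{\pi_1}\Big\|_1\le\sqrt{A^H/m}.$$

**The hard classes.** In Theorem 5.3, a reward can distinguish a hidden good action only by encoding a secret key. The key lets the learner locate that action in about $n$ episodes. A fixed reward needs one such search, whereas a sequence of rewards can release new keys one at a time.

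In Theorem 5.5, the learner chooses among exponentially many rooms. It can estimate the optimal values of all rooms at once, but it can attain a room's value only after visiting it. An adaptive adversary removes the reward of each room once it has been visited.

## 7 CONCLUSION AND FUTURE WORK

We compared adversarial and fixed rewards over arbitrary classes of kernels. Oblivious rewards preserve polynomial learnability, and the product $N/\epsilon^2$ in our reduction is necessary. Adaptive rewards do not preserve it, and their worst-case price is $A^{H-O(1)}$ up to polynomial factors.

We have not shown that the accuracy $\epsilon_0\propto\epsilon^3$ required of the base learner is necessary. When $N(\epsilon)\propto\epsilon^{-2}$, our reduction gives only $\tilde O(K^{7/8})$ regret, and the best general exponent in that case remains open. Bandit feedback and restricted reward families are also left for future work.

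## References

- Abernethy, J., Lee, C., Sinha, A. and Tewari, A. (2014). Online linear optimization via smoothing. *COLT*.
- Altschuler, J. and Talwar, K. (2018). Online learning over a finite action set with limited switching. *COLT*.
- Azar, M. G., Munos, R. and Kappen, H. J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*.
- Bach, F. (2010). Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*.
- Cai, Q., Yang, Z., Jin, C. and Wang, Z. (2020). Provably efficient exploration in policy optimization. *ICML*.
- Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.
- Dai, Y., Luo, H. and Chen, L. (2022). Follow-the-perturbed-leader for adversarial Markov decision processes with bandit feedback. *NeurIPS*.
- Drucker, A. (2013). High-confidence predictions under adversarial uncertainty. *ACM Transactions on Computation Theory*.
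- Even-Dar, E., Kakade, S. M. and Mansour, Y. (2009). Online Markov decision processes. *Mathematics of Operations Research*.
- Foster, D. J., Rakhlin, A., Sekhari, A. and Sridharan, K. (2022). On the complexity of adversarial decision making. *NeurIPS*.
- Geulen, S., Vöcking, B. and Winkler, M. (2010). Regret minimization for online buffering problems using the weighted majority algorithm. *COLT*.
- Goldreich, O. and Levin, L. A. (1989). A hard-core predicate for all one-way functions. *STOC*.
- Kalai, A. and Vempala, S. (2005). Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*.
- Li, M. and Tsuchiya, T. (2026). Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511.
- Liu, H., Wei, C.-Y. and Zimmert, J. (2025). Decision making in hybrid environments: A model aggregation approach. arXiv:2502.05974.
- Neu, G., György, A. and Szepesvári, C. (2012). The adversarial stochastic shortest path problem with unknown transition probabilities. *AISTATS*.
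- Qiao, M. and Valiant, G. (2019). A theory of selective prediction. *COLT*.
- Rakhlin, A. and Sridharan, K. (2013). Online learning with predictable sequences. *COLT*.
- Rosenberg, A. and Mansour, Y. (2019). Online convex optimization in adversarial Markov decision processes. *ICML*.
- Rust, J. (1987). Optimal replacement of GMC bus engines: An empirical model of Harold Zurcher. *Econometrica*.
- Sherman, U., Cohen, A., Koren, T. and Mansour, Y. (2024). Rate-optimal policy optimization for linear Markov decision processes. *ICML*.
- Zhang, M. (2026). B²OMD: Near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473.

## A PROOF OF THE MAIN RESULTS

### A.1 Proof of Theorem 5.1

The adversary is oblivious, so all slot rewards $u_t$ are deterministic. So is the function $f=f_b$ used in block $b$. Let $f_{B+1}=\eta\sum_tu_t$, where the sum is over all slots.

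Fix block $b$ and condition on $I$. Put $x_t=\nabla\Phi(f_b+w_I)$ for $t\in I^+$, and $x_t=\nabla\Phi(f_b)$ for the other slots. By Lemma 6.2, the expected average value in a slot not used for training is at least $\langle x_t,u_t\rangle-\epsilon/4$. In the two training slots it is at least $0\ge\langle x_t,u_t\rangle-H$, by Lemma 6.1(b).

The expectation of $\sum_t\langle x_t,u_t\rangle$ over $I$ is the left side of Lemma 6.3. Therefore the expected total value in block $b$, divided by $n$, is at least
$$\frac{\Phi(f_{b+1})-\Phi(f_b)}{\eta}-1-2H-\frac{L\epsilon}4 .$$
By Lemma 6.1(a), the comparator's total value divided by $n$ is $V^*(f_{B+1})/\eta\le\Phi(f_{B+1})/\eta$. Summing over the blocks and using $f_1=0$, we obtain
$$\frac{\mathbb E[\mathrm{Regret}(K)]}{n}\le\frac{4H\log A}{\eta}+3HB+\frac{BL\epsilon}4\le BL\epsilon\Big(\frac12+\frac14+\frac14\Big).$$
The last inequality uses the definitions of $B$ and $L$. Finally, $B=O(H^3D^2\log A/\epsilon)$ and $L\le24H/\epsilon$, which gives the bound on $K=BLn$. ∎

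### A.2 Proof of Theorem 5.3

**The class.** Let $K=J^2n$. Let $M$ be the power of two in $[16K,32K)$, and let $q=\log_2M+K+3$. A kernel is specified by *keys* $w_1,\dots,w_J\in\mathbb F_2^q$ and at most one *marked* pair in $[J]\times[M]$. We call $j$ the *level* of a pair $(j,i)$. The first $\log_2M$ bits of $w_j$ encode its *address* in $[M]$. Inner products of keys are taken modulo 2.

Only the initial state has more than one action. Its $2JM$ actions are as follows.

- $\mathsf{play}(j,i)$ leads to the state $(j,i,y,\beta)$ and then to a fixed final state. Here $y\in\mathbb F_2^q$ is uniform, and $\beta=\langle w_j,y\rangle\oplus\mathbb 1\{(j,i)\text{ is marked}\}$.
- $\mathsf{ask}(j,i)$ leads to the state $(j,i,z)$, where $z$ is a uniform bit string, and then to the state $z\oplus\mathsf{msg}$.

The message $\mathsf{msg}$ has a fixed length and is drawn independently of $z$. It contains a uniform $y\in\mathbb F_2^q$, all the bits $\langle w_1,y\rangle,\dots,\langle w_J,y\rangle$, and a note. The note names the marked pair if three conditions hold: a marked pair exists at a level at most $j$, the index $i$ is the address of $w_j$, and an independent coin of bias $1/n$ lands heads. Otherwise the note is blank.

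The learner recovers the message from the two states. Each of $z$ and $z\oplus\mathsf{msg}$ is uniform, so the value of an $\mathsf{ask}$ action does not depend on the kernel.

**Step 1: Learning a fixed reward.** Given $r$, define
$$\hat r_{j,i}(w)=\mathbb E_y\Big[\frac{r(j,i,y,0)-r(j,i,y,1)}2\,(-1)^{\langle w,y\rangle}\Big].$$
The value of $\mathsf{play}(j,i)$ is a known number plus $\hat r_{j,i}(w_j)$ if the pair is unmarked. It is the same number minus $\hat r_{j,i}(w_j)$ if the pair is marked.

As in list decoding of the Hadamard code (Goldreich and Levin, 1989), we use Parseval's identity, which gives $\sum_w\hat r_{j,i}(w)^2\le1/4$. Hence the list
$$\mathcal L_j=\{w:\ |\hat r_{j,i}(w)|>\epsilon/4\text{ for some }i\}$$
has at most $4M/\epsilon^2$ elements.

The learner first collects $\lceil\log_2(48JM/\epsilon^3)\rceil$ messages and deletes every candidate that disagrees with them. An incorrect candidate survives each message with probability $1/2$. Thus, with probability at least $1-\epsilon/12$, no incorrect candidate survives at any level.

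Call a level *open* if it has a survivor. If there is an open level, let $j$ be the largest. The learner asks $\lceil n\log(12/\epsilon)\rceil$ times at level $j$, using the survivor's address. If the marked pair has level at most $j$, this reveals it except with probability $\epsilon/12$.

Outside these two failure events, the learner knows the exact values at all open levels. At any other level $j$ we have $w_j\notin\mathcal L_j$, so the known number is within $\epsilon/4$ of the value. The action with the best estimate is therefore $\epsilon/2$-optimal. The failure events add at most $3\cdot\epsilon/6$ to the expected error. This proves the first claim.

**Step 2: The lower bound.** Draw the keys uniformly and independently. Split the episodes into $J$ phases of length $Jn$. In phase $j$, define the reward as follows:

- it is $1$ at the states $(j,i,y,\beta)$ with $\beta\ne\langle w_j,y\rangle$;
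- it is $1/2$ at all other second-layer states of $\mathsf{play}$ actions;
- it is $0$ everywhere else.

Given the keys, this is a fixed sequence.

Consider first the *null run*, in which no pair is marked. Its expected regret is half the expected number of asks. If this regret is at least $Jn/8$, we are done. Otherwise, fix a phase $j$ with at most $n/4$ expected asks.

Now mark $(j,i)$ for an independent uniform $i$. Couple this run with the null run by using the same keys, the same learner's coins, and the same $y_k$, $z_k$ and note coin in each episode $k$. The runs agree through phase $j$, and neither plays $(j,i)$ by then, unless one of the following events occurs in the null run.

1. *The learner plays $(j,i)$.* This has probability at most $K/M\le1/16$, since the null run is independent of $i$.
2. *An ask in phase $j$ has its coin land heads.* This has probability at most $(n/4)/n=1/4$.
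3. *Before phase $j$, an ask at some level $l\ge j$ uses the address of $w_l$.*

To bound the third event, consider the last $K+3$ coordinates of $y_1,\dots,y_K$. These $K$ vectors are linearly independent except with probability $2^K/2^{K+3}=1/8$. Condition on $y_1,\dots,y_K$ with this property. For each $l$, the vector $(\langle w_l,y_k\rangle)_{k\le K}$ is then uniform given the address of $w_l$, and so is independent of that address.

Before phase $j$, the null run depends on $w_j,\dots,w_J$ only through these vectors. Each ask at a level $l\ge j$ therefore has the correct address with probability $1/M$. The third event has probability at most $1/8+1/16$.

The three probabilities sum to at most $1/2$. In the marked run, the learner's expected total reward is thus at most $K/2+Jn/4$. The action $\mathsf{play}(j,i)$ earns $K/2+Jn/2$. Hence the expected regret is at least $Jn/4$. In either case, some fixed choice of the parameters gives regret at least $Jn/8=\sqrt{nK}/8$.

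Finally, suppose that $K'=K_{\rm obl}(\epsilon)\le K$ for $\epsilon=1/(17J)$. Restart the corresponding learner every $K'$ episodes, padding the last run with zero rewards. Since $V^*$ is subadditive, the expected regret is at most $\epsilon K'\lceil K/K'\rceil\le2\epsilon K<Jn/8$. This is a contradiction. ∎

### A.3 Proof of Theorem 5.5

**The classes.** Let $M=A^{H-3}$ and $Y=[2M]$. The first $H-3$ layers form a complete $A$-ary tree with known deterministic transitions. The first $H-3$ actions thus select a *room* $g\in[M]$. On entering a room, a *cue* $y\in Y$ is drawn uniformly. Room $g$ has an unknown labeling $c_g\in\{0,1\}^Y$, and we write $\omega(y)=(c_1(y),\dots,c_M(y))$. The last three states of the episode are as follows.

In $\mathcal P_1$, the parameters are $c\in\{0,1\}^Y$ and $\sigma\in\{0,1\}^M$, and $c_g=c$ for all $g$. With $z$ a uniform bit, the states are
$$(g,y,z)\ \longrightarrow\ (g,y,\,z\oplus c(y)\oplus\sigma_g)\ \xrightarrow{\ a\in\{0,1\}\ }\ (g,\,a\oplus c(y)).$$

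In $\mathcal P_2$, the parameters are arbitrary $c_1,\dots,c_M$. With $z$ uniform in $\{0,1\}^Y$, the states are
$$(g,y)\ \xrightarrow{\ a\in\{0,1\}\ }\ (g,y,\,a\oplus c_g(y),\,z)\ \longrightarrow\ (g,y,\,z\oplus c_g,\,\omega(y)).$$

We call the state where $a$ is chosen the *quiz state*, and the next one the *grade state*. A grade state is *passing* if its bit $a\oplus c_g(y)$ is $0$. Within a room, only the quiz state has more than one action. The class $\mathcal P_1$ has $O(M^2)$ states. Both classes have two properties.

- **(F1)** After an episode with cue $y$, the learner knows $\omega(y)$.
- **(F2)** After one visit to room $g$, the learner knows the label $c_g(y)$ at every later quiz in that room.

For (F2), a visit in $\mathcal P_1$ reveals $\sigma_g$, after which the label is determined by the quiz state and its predecessor. A visit in $\mathcal P_2$ reveals all of $c_g$, after which the label is a known function of the quiz state.

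**Step 1: Oblivious adversaries.** A *rule* $\varrho(a\mid x,\ell)$ chooses an answer from the quiz state $x$ and the label $\ell$. Given the room $g$ and the cue $y$, its expected total reward under $r$ is
$$v_r(g,y,\omega(y))+\mathbb E_x\sum_a\varrho(a\mid x,c_g(y))\,q_r(x,a,c_g(y)).\tag{4}$$
Here $x$ is uniform over the quiz states with room $g$ and cue $y$. The term $q_r\in[0,2]$ is the expected reward of the quiz and grade steps, and $v_r$ is that of the other steps. Both are known functions of the displayed arguments, because $z$ and every fixed shift of $z$ are uniform.

We use the following bound (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Exponential weights with rate $\alpha$, over $m$ experts with gains in $[0,1]$, has regret at most $(\log m)/\alpha+\alpha K/8$.

For every pair $(x,\ell)$, run exponential weights over the two answers with gains $q_{r^k}(x,\cdot,\ell)/2$. With the optimal rate, this defines deterministic rules $\varrho_k$ whose regret for the gains $q_{r^k}$ is at most $2\sqrt K$ at each pair.

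Let $F_k(g,y)\in[0,H]$ be the value of (4) for $r^k$ and $\varrho_k$. The best deterministic Markov policy selects one room $g^*$ and one answer at each quiz state. Therefore
$$V^*\Big(\sum_kr^k\Big)\le\sum_k\mathbb E_yF_k(g^*,y)+2\sqrt K.\tag{5}$$

The cues $y_k$ are i.i.d. and can be drawn in advance. By (F1), the learner knows $F_k(g,y_k)$ for all $g$ after episode $k$. Put $\alpha=\sqrt{(\log M)/K}$ and
$$p_k(g)\propto\exp\Big(\frac\alpha H\sum_{j<k}F_j(g,y_j)\Big).$$
Then $p_{k+1}\ge e^{-\alpha}p_k$.

We select rooms lazily, in the manner of Geulen et al. (2010). Draw $g_1\sim p_1$. After episode $k$, keep the current room with probability $e^{-\alpha}$. Otherwise draw a room from $(p_{k+1}-e^{-\alpha}p_k)/(1-e^{-\alpha})$. By induction, $g_k\sim p_k$ given the cues. Also, $g_k$ is independent of $y_k$. The exponential weights bound gives
$$\sum_k\mathbb E_yF_k(g^*,y)-\mathbb E\sum_k\mathbb E_yF_k(g_k,y)\le\tfrac98H\sqrt{K\log M}.\tag{6}$$

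In a room it has visited, the learner follows $\varrho_k$, which is possible by (F2). In $\mathcal P_2$ this is a Markov policy. On a first visit it answers $0$ and loses at most $2$ relative to $\varrho_k$. The expected number of first visits is at most $1+\alpha K$.Combining this with (5) and (6), the expected regret is at most
$$2\sqrt K+\tfrac98H\sqrt{K\log M}+2+2\sqrt{K\log M}\le3H\sqrt{K\log M},$$
where we used $H\ge4$ and $M\ge2$. Since $\log M\le H\log A$, the first claim follows.

**Step 2: An adaptive adversary.** Draw all parameter bits uniformly and independently. Let $r^k$ be $1$ at the passing grade states of the rooms not visited before episode $k$, and $0$ elsewhere. Since $K<M$, some room is never visited. The Markov policy that enters this room and answers correctly has total value $K$.

The learner earns a reward in episode $k$ only if it enters a new room and answers correctly. Fix its coins and all the cues and strings $z$, and suppose that $y_k$ differs from the earlier cues. For each room $g$, consider the following involution of the parameters:

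- in $\mathcal P_1$, flip both $c(y_k)$ and $\sigma_g$;
- in $\mathcal P_2$, flip $c_g(y_k)$.

The involution preserves the uniform distribution. On the event that $g$ is first entered in episode $k$, it also preserves all the rewards $r^1,\dots,r^k$ and all observations up to the quiz of episode $k$. It therefore preserves that event and the learner's answer, while flipping the correct answer. Thus, given a new cue, the learner earns a reward with probability at most $1/2$.

The cue repeats an earlier one with probability at most $K/|Y|\le1/2$. The expected reward in each episode is therefore at most $3/4$. Hence the expected regret is at least $K/4$ on average over the parameters, and so for some kernel. ∎

### A.4 Proof of Theorem 5.6

Keep $R$, $n$ and $\mathsf{Leader}$ from Section 4. In this proof, set
$$\eta=\frac{\epsilon}{H^2},\qquad B=\Big\lceil\frac{8H\log A}{\eta\epsilon}\Big\rceil,\qquad m=\Big\lceil\frac{64H^2A^H}{\epsilon^2}\Big\rceil,\qquad T=\Big\lceil\frac{16mnH}{\epsilon}\Big\rceil .$$
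Each of the $B$ blocks begins with $m$ independent calls to $\mathsf{Leader}(f_b)$. In each of the next $T$ episodes, the learner plays one of the $m$ outputs, drawn afresh and uniformly. Let $u_b$ be the average reward of these $T$ episodes. Put $f_1=0$ and $f_{b+1}=f_b+\eta u_b$. For $b\le B$ we have $0\le f_b\le R$.

The calls ignore the adversary's current rewards, so their outputs are i.i.d. given the history before the block. Let $\bar\mu_b$ be their conditional mean trajectory distribution, and let $\hat\mu_b$ be the empirical mean. Write $\mu(u)$ for the expected total reward $u$ under a trajectory distribution $\mu$. The adversary does not see the current draw, so the $T$ episodes have expected total value $T\,\mathbb E\hat\mu_b(u_b)$.

Given $f_b$, Lemma 6.2 is a deterministic inequality for $\bar\mu_b$ that holds for every reward. We may therefore apply it to the random reward $u_b$. Together with Lemma 6.1(b), it gives
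$$\bar\mu_b(u_b)\ge\langle\nabla\Phi(f_b),u_b\rangle-\frac\epsilon4\ge\frac{\Phi(f_{b+1})-\Phi(f_b)}\eta-\frac{\eta H^2}8-\frac\epsilon4 .$$
Total rewards lie in $[0,H]$, so Lemma 6.4 gives
$$\mathbb E|\hat\mu_b(u_b)-\bar\mu_b(u_b)|\le\frac H2\,\mathbb E\|\hat\mu_b-\bar\mu_b\|_1\le\frac\epsilon{16}.$$

Each training episode adds at most $H$ to the regret. Summing over the blocks and using Lemma 6.1(a), we obtain
$$\frac{\mathbb E[\mathrm{Regret}(K)]}{BT}\le\frac{4H\log A}{\eta B}+\frac\epsilon8+\frac\epsilon4+\frac\epsilon{16}+\frac{mnH}T\le\epsilon .$$
The number of episodes $K=B(mn+T)$ is at least $BT$ and is $O(nA^HH^6\log A/\epsilon^5)$. ∎

## B PROOF OF LEMMAS IN SECTION 6

### B.1 Proof of Lemma 6.1

**Part (a).** A standard Gumbel variable has positive mean. Evaluating an optimal policy for $f$ on $f+Z$ gives $\Phi(f)\ge V^*(f)$.

Let $X(s)=\max_a\{Z(s,a)+[PX](s,a)\}$ be the optimal values for $Z$. The variable $e^{-Z(s,a)}$ is standard exponential, so $\mathbb Ee^{Z(s,a)/2}=\Gamma(1/2)\le2\le A$. For $s\in\mathcal S_h$, independence across layers and Jensen's inequality give
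$$\mathbb Ee^{X(s)/2}\le\sum_a\mathbb Ee^{Z(s,a)/2}\;\mathbb Ee^{[PX](s,a)/2}\le A^2\max_{s'\in\mathcal S_{h+1}}\mathbb Ee^{X(s')/2},$$
where the maximum is read as $1$ when $h=H$. Hence $\mathbb Ee^{X(s_1)/2}\le A^{2H}$. Jensen's inequality now yields $\Phi(0)\le4H\log A$.

**A representation by soft values.** For a real function $f$, define
$$Q_f=f+PW_f,\qquad W_f(s)=\log\sum_ae^{Q_f(s,a)},\qquad\pi_f(a\mid s)=e^{Q_f(s,a)-W_f(s)},$$
and let $\Psi(f)=W_f(s_1)$. Let $\xi(s)$ be independent standard Gumbel variables, one per *state*, and put $\xi(s,a)=\xi(s)$. We claim that
$$\Phi(f)=\mathbb E\,\Psi(f+\xi).\tag{7}$$

For fixed numbers $x_a$, the variable $\max_a(x_a+Z(s,a))$ has the law of $\log\sum_ae^{x_a}+\xi(s)$. Compare the recursion for the optimal values of $f+Z$ with the recursion for $W_{f+\xi}$. Given the same vector of values in layer $h+1$, both produce independent coordinates in layer $h$, with the same laws. By backward induction, the two value vectors have the same joint law in each layer. This proves (7).

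**The Hessian of $\Psi$.** Fix a direction $v$, and let primes denote derivatives along $f+tv$ at $t=0$. Differentiating the recursion gives
$$Q'=v+PW',\qquad W'(s)=\mathbb E_{a\sim\pi_f(\cdot\mid s)}Q'(s,a),$$
$$W''(s)=\mathbb E_{a\sim\pi_f(\cdot\mid s)}[PW''](s,a)+\mathrm{Var}_{a\sim\pi_f(\cdot\mid s)}Q'(s,a).$$
In particular, $\langle\nabla\Psi(f),v\rangle=V^{\pi_f}(v)$.

For a function $\varphi$ on states, define the following function of the trajectory:
$$G_\varphi=\sum_{h=1}^H\big(v(s_h,a_h)+[P\varphi](s_h,a_h)-\varphi(s_h)\big).$$
Under $\pi_f$, the terms $Q'(s_h,a_h)-W'(s_h)$ of $G_{W'}$ are martingale differences associated with the action draws. Unrolling the recursion for $W''$ therefore gives $\nabla^2\Psi(f)[v,v]=\mathbb E^{\pi_f}G_{W'}^2$.

For $\varphi=W'+\delta$, we have
$$G_\varphi-G_{W'}=-\delta(s_1)+\sum_{h<H}\big([P\delta](s_h,a_h)-\delta(s_{h+1})\big).$$
This is a constant plus martingale differences associated with the transitions, so it is orthogonal to $G_{W'}$. Consequently,
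$$\nabla^2\Psi(f)[v,v]=\min_\varphi\mathbb E^{\pi_f}G_\varphi^2.\tag{8}$$

The first two derivatives of $\Psi$ are thus bounded, and we may differentiate (7) under the expectation. It follows that $\Phi$ is convex and twice continuously differentiable, and that it suffices to prove (b) and (c) for $\Psi$.

**Part (b).** If $v$ is a reward, then $V^{\pi_f}(v)\in[0,H]$. Take $\varphi=(H-h+1)/2$ on layer $h$. Then $G_\varphi=\sum_h(v(s_h,a_h)-1/2)$ has absolute value at most $H/2$, and (8) gives the bound on the Hessian.

**Part (c).** By backward induction, $Q_{f+w}-Q_f$ and $W_{f+w}-W_f$ both lie in $[0,H\theta]$. Each action probability therefore changes by a factor within $e^{\pm H\theta}$, and each trajectory probability by a factor within $e^{\pm H^2\theta}$. For fixed $\varphi$, the nonnegative function $G_\varphi^2$ does not depend on $f$. Hence the minimum in (8) also changes by a factor within $e^{\pm H^2\theta}$. ∎

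### B.2 Proof of Lemma 6.2

Let $\bar\Phi(f)=\mathbb EV^*(f+\bar Z)$. For $x\ge0$, each of the Gumbel tails $\Pr(Z(s,a)>x)$ and $\Pr(Z(s,a)<-x)$ is at most $e^{-x}$. Hence $\mathbb E|Z(s,a)-\bar Z(s,a)|\le2e^{-R}$. By (1), at every argument,
$$|\Phi-\bar\Phi|\le\mathbb EV^*(|Z-\bar Z|)\le2HA^He^{-R}\le2H\cdot256^{-H/\epsilon}\le\frac{\epsilon^2}{32H^2}.$$
The last step uses $64x^3\le256^x$ for $x=H/\epsilon\ge1$.

Adding a constant to a reward does not change suboptimality. The guarantee of $\mathsf{Base}$ therefore gives
$$\mathbb EV^{\hat\pi}(f+\bar Z)\ge\bar\Phi(f)-3R\epsilon_0=\bar\Phi(f)-\frac{\epsilon^2}{16H^2}.$$
For any $t>0$, we also have $V^{\hat\pi}(f+\bar Z-tu)\le V^*(f+\bar Z-tu)$. Subtracting and using Lemma 6.1(b), we obtain
$$t\,\mathbb EV^{\hat\pi}(u)\ge\Phi(f)-\Phi(f-tu)-\frac{\epsilon^2}{8H^2}\ge t\langle\nabla\Phi(f),u\rangle-\frac{t^2H^2}8-\frac{\epsilon^2}{8H^2}.$$
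Taking $t=\epsilon/H^2$ proves the lemma. ∎

### B.3 Proof of Lemma 6.3

Write $\|v\|^2=\nabla^2\Phi(f)[v,v]$ and $\kappa=1+1/D$. Let $S_d$ be the sum of $\|u_I\|^2$ over the dyadic intervals of depth $d$. Then $S_0=\|U\|^2$, and Lemma 6.1(b) gives $S_D\le LH^2/4$.

By Lemma 6.1(c), every $w$ with $0\le w\le1/(2H^2D)$ satisfies
$$\big|\nabla^2\Phi(f+w)[v,v]-\|v\|^2\big|\le\|v\|^2/D\qquad\text{for all }v.\tag{9}$$
Applying (9) to $x+y$ and $x-y$ and polarizing gives
$$\nabla^2\Phi(f+w)[x,y]\ge\nabla^2\Phi(f)[x,y]-\frac{\|x\|^2+\|y\|^2}{2D}=\frac{\|x+y\|^2-\kappa(\|x\|^2+\|y\|^2)}2 .$$

By (3), this inequality holds along the segment from $f$ to $f+w_I$. Since $w_I=2\eta D2^d\kappa^du_{I^-}$, integrating along the segment yields
$$\big\langle\nabla\Phi(f+w_I)-\nabla\Phi(f),u_{I^+}\big\rangle\ge\eta D2^d\kappa^d\Big(\|u_I\|^2-\kappa\big(\|u_{I^-}\|^2+\|u_{I^+}\|^2\big)\Big).$$
Each interval of depth $d$ is chosen with probability $1/(D2^d)$. The expectation of the left side is therefore at least
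$$\eta\sum_{d=0}^{D-1}\big(\kappa^dS_d-\kappa^{d+1}S_{d+1}\big)=\eta S_0-\eta\kappa^DS_D\ge\eta S_0-\frac{e\eta LH^2}4\ge\eta S_0-1.\tag{10}$$

Finally, $0\le\eta U\le\eta L\le1/(2H^2D)$. Taylor's theorem, (9) and $\kappa\le2$ give
$$\frac{\Phi(f+\eta U)-\Phi(f)}\eta\le\langle\nabla\Phi(f),U\rangle+\eta S_0 .$$
Combining this with (10) proves the lemma. ∎

### B.4 Proof of Lemma 6.4

Let $\bar\pi(\tau)=\mathbb E\pi_1(\tau)$. Since $\pi_1(\tau)\in[0,1]$, its variance is at most $\bar\pi(\tau)$. The expected distance is therefore at most
$$\sum_\tau P(\tau)\sqrt{\frac{\bar\pi(\tau)}m}\le\sqrt{\frac1m\sum_\tau P(\tau)\sum_\tau P(\tau)\bar\pi(\tau)}\le\sqrt{\frac{A^H}m}.$$
The first inequality is Cauchy–Schwarz. The second uses (1) and $\sum_\tau P(\tau)\bar\pi(\tau)=1$. ∎
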